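# Learning to Classify through a Bottleneck of Bounded Cardinality

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck is often used to classify documents: words are mapped to a few learned clusters, and a document is labeled from its cluster counts. Shamir, Sabato and Tishby proved finite sample bounds that improve as the number of clusters decreases, and left a full analysis of classification performance open. We determine how much training data this form of classification requires of the best possible learner. We consider a fixed number of classes whose word distributions are $\epsilon$ apart in $\ell_1$, with $\epsilon$ below a small constant and documents of at least $C/\epsilon^2$ words. For large vocabularies, we find the minimax training size up to constant factors, jointly in $\epsilon$, the vocabulary size $N$, the number of clusters $L$ and the document length $n$. For fixed $\epsilon$ and $n\ge N$, it has order $N^{2/3}$ up to $L=N^{1/3}$, then $N/L$, and $N^{1/2}$ from $L=N^{1/2}$ on. The main result is the lower bound. It holds for stochastic encoders and arbitrarily long documents, even when two classes have a minimal sufficient statistic with only three values.

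## 1 Introduction

A common response to a shortage of data is to simplify its representation. In text analysis this takes the form of distributional clustering (Pereira, Tishby and Lee, 1993), which the Information Bottleneck (IB) method placed on an information theoretic footing (Tishby, Pereira and Bialek, 1999). A word $X$ is mapped to a cluster $T$ that is informative about the topic $Y$. A new document is then classified from the clusters of its words (Slonim and Tishby, 2001).

Shamir, Sabato and Tishby (2008) gave a statistical rationale for this practice. They bounded the error of the plug-in estimates of $I(X;T)$ and $I(Y;T)$ by quantities that grow with the complexity of $T$. They concluded that a simple representation can be learned from a sample too small to estimate the joint distribution. They also related $I(Y;T)$ to the error exponent of document classification, presenting this as a first step. Three questions remain. (i) How small can the training sample be, if classification through $|\mathcal T|$ clusters is to succeed? (ii) How does the answer depend on $|\mathcal T|$? (iii) Can longer documents always make up for a narrower bottleneck?

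In this paper we answer these questions in the minimax sense, for a fixed number of $\epsilon$-separated classes with $\epsilon$ small. Sample sizes far below the vocabulary size $|\mathcal X|$ can suffice. However, a narrow bottleneck can raise the required size polynomially, and no document length removes this cost. Between two plateaus, the training size $m$ obeys

$$m\cdot|\mathcal T|\cdot\min\{n,|\mathcal X|\}\;\asymp\;|\mathcal X|^2/\epsilon^4,$$

where $n$ is the document length.

The closest earlier work concerns the two ends of this tradeoff. Without compression, the task is classification over large alphabets (Kelly, Wagner, Tularak and Viswanath, 2013), also called likelihood-free hypothesis testing. Its sample complexity was found by Gerber and Polyanskiy (2024) and Gerber, Han and Polyanskiy (2023). The latter paper also analyzes tests that count the outputs of a learned binary classifier, and our two-cluster learner is essentially theirs. What is new here is the lower bound for encoders learned from the training data, and the matching upper bound for intermediate $|\mathcal T|$.

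Compression of words with *known* distributions is studied by Pensia, Jog and Loh (2022) and by Tang and Han (2026). Diakonikolas, Gouleakis, Kane and Rao (2019) obtain a tradeoff of similar shape between samples and bits of memory in uniformity testing. Our learner has unlimited memory, and its encoder may depend on the entire training sample. The lower bound must therefore use the fact that a document is encoded one word at a time.

Sec. 2 defines the model and Sec. 3 states the results. Sec. 4 considers their meaning for compression as regularization, and Sec. 5 relates them to sufficient statistics. The proofs are in Sec. 6, followed by a discussion in Sec. 7.

## 2 The Classification Framework

We use the bag-of-words model of Shamir, Sabato and Tishby (2008, Sec. 4.1). The vocabulary $\mathcal X$ has $N$ words. There are two classes, with unknown word distributions $p_y=p(\cdot|y)$, $y\in\{1,2\}$. They are *$\epsilon$-separated* if $\|p_1-p_2\|_1\ge\epsilon$.

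A *learner* receives $m$ i.i.d. words from each class. It outputs an encoder $p(t|x)$ with $|\mathcal T|\le L$ and a decision rule $\mathcal T^n\to\{1,2\}$. A document of $n$ i.i.d. words is then drawn from one of the classes. Its words are encoded independently, and the rule is applied to the result. The learner may be randomized, and it is otherwise unrestricted. In particular, it may optimize the plug-in IB functional over encoders with $L$ clusters.

The learner *succeeds* if, for every $\epsilon$-separated pair and each class of the document, it is correct with probability at least $2/3$ over all the randomness. Let $m^*(N,L,n,\epsilon)$ be the least $m$ for which some learner succeeds. In the worst case, $n$ must be of order at least $\epsilon^{-2}$ even when the distributions are known.

Throughout, $c$ and $C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write

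$$\bar n=\min\{n,N\},\qquad Q=\frac{N^2}{\epsilon^4},$$

and define

$$m_0=\frac{N}{\epsilon^2\sqrt{\bar n}}+\frac{N}{\epsilon^4 n},\qquad m_1=\min\left\{\frac{N^{2/3}}{\epsilon^{4/3}},\ \frac{N^2}{\epsilon^4L\bar n}\right\}.\tag{1}$$

The quantity $m_0$ is the known training size without compression. We show that $m_1$ is the cost of the bottleneck.

## 3 Finite Sample Analysis

Our main result is a lower bound for every learner.

**Theorem 1.** *There are universal constants $c,C$ such that, for all $N\ge C$, $L\ge2$, $0<\epsilon\le10^{-3}$ and $n\ge C/\epsilon^2$,*

$$m^*(N,L,n,\epsilon)\ge c\,(m_0+m_1).$$

*This holds even if success is required only for pairs that have a common support on which $p_2/p_1$ takes at most three values.*

The bound is attained throughout this range.

**Theorem 2.** *There is a universal constant $C$ such that, for all $N\ge C$, $L\ge2$, $0<\epsilon\le1$ and $n\ge C/\epsilon^2$,*

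$$m^*(N,L,n,\epsilon)\le C\,(m_0+m_1).$$

For fixed $\epsilon\le10^{-3}$, large $N$ and any $n\ge N$, the two theorems give, with constants depending on $\epsilon$,

$$m^*\asymp\begin{cases}N^{2/3}&2\le L\le N^{1/3},\\ N/L&N^{1/3}\le L\le N^{1/2},\\ N^{1/2}&L\ge N^{1/2}.\end{cases}\tag{2}$$

Thus $N^{1/3}$ clusters are no better than two, while $N^{1/2}$ clusters are as good as the whole vocabulary.

The document length decides whether this transition occurs. If $\bar n\le Q^{1/3}$, then $m_1\le m_0$, and two clusters are optimal up to a constant. If $\bar n>Q^{1/3}$, then $m^*L\bar n\asymp Q$ for all $L$ between $Q^{2/3}/\bar n$ and $\sqrt{Q/\bar n}$.

The same rate holds for any fixed number of classes.

**Theorem 3.** *For $K\ge2$ pairwise $\epsilon$-separated classes, the bounds on $m^*$ in Thm. 1 and Thm. 2 hold with $c,C$ depending only on $K$.*

## 4 Compression as Regularization

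Shamir, Sabato and Tishby discuss two ways of keeping $T$ simple: bounding its cardinality and penalizing $I(X;T)$. These have different effects on the training size.

### 4.1 |T| as a Complexity Measure

Their Thm. 3 controls the information estimates of all encoders once $m$ exceeds $NL$ by logarithmic factors. Eq. (2) shows how far the sample size can be lowered when the goal is to classify long documents. With a bounded number of clusters it can be lowered to $N^{2/3}$, and no choice of objective or decision rule lowers it further.

It is immediate that $m^*$ cannot increase with $L$, since a learner may leave clusters unused. Thm. 1 shows that it decreases polynomially. This does not conflict with bounds on plug-in estimation, but it shows that such bounds can be a poor guide to choosing $|\mathcal T|$.

They also argue that, for uniformly spread categories, keeping a fraction $\alpha$ of the relevant information can be offset by documents that are $1/\alpha$ times longer. That argument treats the cluster distributions as essentially known. With few training words, length may not help at all. For example, fix $\epsilon\le10^{-3}$ and let $m=N^{0.6}$. Uncompressed documents of length $O(N^{0.8})$ can be classified, yet every learner with $L=o(N^{0.4})$ fails at every document length.

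### 4.2 I(X;T) as a Complexity Measure

A constraint $I(X;T)\le I_0$, with $0<I_0\le\log N$, can always be offset by length. The encoder that reveals a word with probability $I_0/\log N$, and otherwise erases it, satisfies the constraint under every distribution. A long enough document leaves as many intact words as we wish. Applying Thm. 2 to these words shows that $O(\sqrt N/\epsilon^2)$ training words suffice. The cost in Eq. (2) is therefore specific to cardinality.

## 5 Relationship with Sufficient Statistics

For two classes, the likelihood ratio $p_2(X)/p_1(X)$ is a minimal sufficient statistic. In the instances behind Thm. 1 it has at most three values. Hence for every $L\ge3$ there is an encoder with $I(Y;T)=I(X;Y)$, and the bottleneck costs nothing when the distributions are known.

The term $m_1$ is thus entirely a cost of learning. For fixed $\epsilon$ and long documents, a learner that attains the optimal training size $O(\sqrt N)$ needs $\Omega(\sqrt N)$ clusters, even if it is promised that three would be sufficient.

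## 6 Proofs

We write $\mathrm{TV}$ for total variation distance. We often use the following consequence of Pinsker's inequality:

$$\mathrm{TV}(\mu^{\otimes j},\nu^{\otimes j})^2\le j\,\chi^2(\mu\|\nu).\tag{3}$$

### 6.1 Proof of Thm. 1

The evidence about the classes will lie in rare words that occur twice in one training sample. We hide these among frequent words that also occur twice. A long document could tell the two kinds apart, but its cluster frequencies are only $L$ linear measurements of the word probabilities. The next two lemmas show that such measurements can isolate only $O(L)$ words.

The perturbation of rare words is due to Paninski (2008). Masking by frequent words comes from closeness testing (Batu et al., 2013; Chan et al., 2014), and we use independent word weights as in Diakonikolas and Kane (2016). The proof of the first lemma combines a leverage score argument of Cohen et al. (2015) with a randomized form, similar to that of Cohen, Musco and Pachocki (2016), of the barrier method of Batson, Spielman and Srivastava (2012).

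**Lemma 1.** *Let $W$ be a matrix with columns $v_i\in\mathbb R^L$. Color the columns independently and uniformly with colors $1,2,3$, and let $R$ be the set of columns of color $1$ or $2$. The columns of color $3$ can be split into sets $B$ and $F$, depending on the coloring, so that $\mathbb E|B|\le5L$ and $W_F=W_RG$ for a matrix $G$ of operator norm at most $\sqrt2$.*

*Proof.* Condition on the set $R_1$ of columns of color 1. Let $\Sigma=\sum_{i\in R_1}v_iv_i^\top$, and let $E$ be its range. Inverses are taken on $E$. Start from $M=\Sigma$ and reveal the other colors one at a time.

If $v_i\notin E$, leave $M$ unchanged, and put $i$ in $B$ if its color is 3. If $v_i\in E$, let $z=v_i^\top M^{-1}v_i$ and proceed as follows.

- If the color is 2, add $2v_iv_i^\top$ to $M$.
- If the color is 3 and $z\le1/4$, subtract $v_iv_i^\top$ from $M$ and put $i$ in $F$.
- If the color is 3 and $z>1/4$, put $i$ in $B$.

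The matrix $M$ stays positive definite on $E$. At the end this gives $W_FW_F^\top\preceq2W_RW_R^\top$, so $G=W_R^+W_F$ has the required properties.

When $z\le1/4$, the Sherman–Morrison formula shows that the expected change in $M^{-1}$ is

$$\frac12\left(\frac1{1-z}-\frac2{1+2z}\right)M^{-1}v_iv_i^\top M^{-1}\preceq0.$$

In the other cases $M$ cannot decrease. Hence $\mathbb E[M^{-1}\mid R_1]\preceq\Sigma^{-1}$ at every step.

Let $\Sigma_{-i}=\sum_{j\in R_1\setminus\{i\}}v_jv_j^\top$. Put $h_i=v_i^\top\Sigma_{-i}^+v_i$, or $h_i=\infty$ if $v_i$ is outside the range of $\Sigma_{-i}$. This is independent of the color of $i$. By Markov's inequality,

$$\Pr(i\in B)\le\tfrac13\,\mathbb E\min\{1,4h_i\}=\mathbb E\big[\mathbf 1_{i\in R_1}\min\{1,4h_i\}\big].$$

For $i\in R_1$ we have $v_i^\top\Sigma^{-1}v_i=h_i/(1+h_i)\ge\frac15\min\{1,4h_i\}$. The left sides sum to $\operatorname{rank}\Sigma\le L$, so $\mathbb E|B|\le5L$. $\square$

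Let $\gamma_j(u)=u^{j-1}e^{-u}/(j-1)!$, for $u>0$, denote the Gamma density.

**Lemma 2.** *Let $G$ be an $R\times F$ matrix of operator norm at most $\sqrt2$. Let $u_R$ have i.i.d. coordinates with density $\gamma_5$. Independently, let $u_F$ have i.i.d. coordinates with law*

$$\nu_\theta=(w-\theta)\gamma_2+\theta\delta_0+\nu',$$

*where $w\ge1/2$ and $\nu'$ is a fixed measure of mass $1-w$. For $0\le\Delta\le1/4$, the laws of $u_R+Gu_F$ at $\theta=0$ and $\theta=\Delta$ are within $C\Delta\sqrt{|F|}$ in total variation.*

*Proof.* Let $\rho$ be the density of $u_R$. It is twice continuously differentiable on $\mathbb R^R$, with integrable derivatives. So for a Borel set $A$, the function $\Phi(z)=\int_A\rho(v-Gz)\,dv$ has bounded continuous derivatives up to order two. For any such function $\varphi$ of one variable, integration by parts gives

$$\varphi(0)-\int\varphi\,\gamma_2=\int(\varphi''-2\varphi')\,\gamma_2.$$

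Let $I\subseteq F$ be the random set of coordinates drawn from the component $(w-\theta)\gamma_2$. Differentiating the product measure and applying this identity in each coordinate, we get

$$\frac{d}{d\theta}\mathbb E_\theta\Phi(u_F)=\frac1{w-\theta}\,\mathbb E_\theta\sum_{i\in I}(\partial_i^2-2\partial_i)\Phi(u_F).\tag{4}$$

Fix $I$ and $u_F$. Let $M=G_IG_I^\top$ and $d=G\mathbf 1_I$. The sum in Eq. (4) is at most, in absolute value,

$$\int\Big|\sum_{j,l}M_{jl}\partial_j\partial_l\rho+2\sum_jd_j\partial_j\rho\Big|=\mathbb E\Big|\sum_{j\ne l}M_{jl}\alpha_j\alpha_l+\sum_jM_{jj}\beta_j+2\sum_jd_j\alpha_j\Big|,$$

where $\alpha_j=4/u_j-1$ and $\beta_j=12/u_j^2-8/u_j+1$, with independent $u_j\sim\gamma_5$. Both $\alpha_j$ and $\beta_j$ have mean zero and finite variance. Bounding each of the three sums in $L_2$ gives $C(\|M\|_{\mathrm{HS}}+\|d\|_2)$.

The matrix $M$ has rank at most $|F|$ and norm at most 2, and $\|d\|_2^2\le2|F|$. Since $w-\theta\ge1/4$, the derivative in Eq. (4) is $O(\sqrt{|F|})$, uniformly in $A$. Integrating over $\theta$ proves the lemma. $\square$

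**Random instances.** Fix a learner that succeeds with $m$ words per class on the pairs described in the theorem. Since $m_0\ge\sqrt N$ is large, it suffices to prove the bound for the maximum of $m$ and a constant. We may thus assume that $m$ is large. Let $s\ge5m$ be any real number, and put

$$k=5n,\qquad r=\min\{k,N\},\qquad\tau=s/N,\qquad\eta=500\epsilon\le1/2.$$

Each prior below draws i.i.d. weights $(a_x,b_x)$ for the words. With probability $1/2$ a word is *light*, meaning that $a_x=1/N$ and $b_x=(1+\eta\xi_x)/N$ for a uniform sign $\xi_x$. Otherwise $a_x=b_x$. We always arrange that $\mathbb Eb_x\le1/N$.

With probability at least $0.99$, we have $\|b\|_1\le200$ and each sign occurs on at least $N/5$ light words. Then $\|a\|_1,\|b\|_1\ge2/5$. Pairing light words of opposite signs shows that

$$\left\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\right\|_1\ge\frac{2\eta}{5\|b\|_1}\ge\epsilon.$$

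These two distributions have a common support, and their ratio takes at most three values.

Given the weights, draw independent counts $U_x\sim\mathrm{Poi}(sa_x)$, $V_x\sim\mathrm{Poi}(sb_x)$ and $Z_x\sim\mathrm{Poi}(ka_x)$, for class 1, class 2 and the document. Train the learner on the first $m$ words of a random ordering of each training multiset, using a fixed default output if there are too few. Then encode the whole document. Let $P_{ab|a}$ be the joint law of the training counts, the learner's output and the cluster counts. Define $P_{ba|a}$, $P_{ab|b}$ and $P_{aa|a}$ by changing which weights generate the three counts.

On the event above, the three totals are at least $m,m,n$ with probability at least $0.99$. Applying the decision rule to the first $n$ encoded words in a random ordering is therefore correct with probability at least $0.6$. The correct answer is 1 under $P_{ab|a}$, and 2 under $P_{ab|b}$ and $P_{ba|a}$. Using the triangle inequality, and exchanging the names of the classes if necessary, we obtain

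$$\mathrm{TV}(P_{ab|a},P_{aa|a})\ge0.1,\qquad\mathrm{TV}(P_{ab|a},P_{ab|b})\ge0.2.\tag{5}$$

For a light word, the likelihood ratio of $V_x$ against $\mathrm{Poi}(\tau)$ is

$$\Lambda_\tau(v)=\mathbb E_\xi\,(1+\eta\xi)^ve^{-\eta\xi\tau}.$$

Its second moment under $\mathrm{Poi}(\tau)$ is $\cosh(\eta^2\tau)$. For $\tau\le1/4$, a second order Taylor expansion in $\eta$ gives

$$|\Lambda_\tau(v)-1|\le C\eta^2\,2^v\,\tau^{\max\{2-v,0\}},\qquad\Lambda_\tau(2)\ge1.\tag{6}$$

**The hard prior.** We now prove the main inequality: for a small universal constant $c_1$,

$$s\le c_1r\quad\Longrightarrow\quad s^3+s\,r\min\{L,s\}\gtrsim Q.\tag{7}$$

Note that here $\tau\le s/r\le c_1$. Call a word *doubled* if $(U_x,V_x)=(0,2)$. A word with $a_x=b_x=\lambda/s$ is doubled with probability $g(\lambda)=\lambda^2e^{-2\lambda}/2$. Fix a small constant $\kappa$, and let

$$\pi=\kappa\tau+\frac12g(\tau)+\frac r{4N}g(s/r).$$

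If $c_1\le\kappa$, then $\kappa\tau\le\pi\le2\kappa\tau$. Besides light words, the prior has three types, each with $a_x=b_x$.

- A *medium* word has weight $1/r$. This type has probability $r/(4N)$.
- A *rough* word has weight $(\tau+u/4)/s$. This type has sub-probability density $\kappa\tau\,\gamma_2(u)/g(\tau+u/4)$ in $u>0$.
- A *smooth* word also has weight $(\tau+u/4)/s$. This type has sub-probability density $2\pi\,\gamma_5(u)/g(\tau+u/4)$.

With the remaining probability, the weight is zero.

Since $(\tau+u/4)^2\ge\tau u$, the rough and smooth types have total probability at most $C\kappa$. Since $\tau+u/4\ge u/4$, they contribute at most $C\kappa/N$ to $\mathbb Eb_x$. For small $\kappa$ the prior is therefore well defined, and $\mathbb Eb_x\le1/N$. The densities are chosen so that $u$ has law $\gamma_2$ for a doubled rough word and $\gamma_5$ for a doubled smooth word.

**Reduction to doubled words.** The *record* of a word consists of its type, $a_x$, $U_x$ and $V_x$. Records are i.i.d., with law $\mu_0$ in the experiment $P_{aa|a}$ and law $\mu_1$ in $P_{ab|a}$. Both experiments are generated from the records by the same kernel. The laws $\mu_0$ and $\mu_1$ differ only on light words, by the factor $\Lambda_\tau(V_x)$.

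Let $\delta=\frac12g(\tau)(\Lambda_\tau(2)-1)$ and $\Delta=\delta/\pi$. By Eq. (6), $0\le\Delta\lesssim\eta^2\tau$. We choose $c_1$ so that $\Delta\le1/4$, which also gives $\delta\le\kappa\tau/2$. Obtain $\mu'$ from $\mu_0$ by removing probability $\delta$ proportionally from the doubled rough records, and adding it to the doubled light record. Let $P'$ be the experiment generated from $\mu'$.

The laws $\mu_1$ and $\mu'$ agree on the doubled light record. With independent $U,V\sim\mathrm{Poi}(\tau)$,

$$\chi^2(\mu_1\|\mu')=\frac{\delta^2}{\kappa\tau-\delta}+\frac12\,\mathbb E\big[(\Lambda_\tau(V)-1)^2\,\mathbf 1_{(U,V)\ne(0,2)}\big]\lesssim\eta^4\tau^3.$$

Indeed, by Eq. (6), the cases $V=0$ and $V=1$ contribute $O(\eta^4\tau^4)$ and $O(\eta^4\tau^3)$. Every other case has $U+V\ge3$, and together these contribute $O(\eta^4\tau^3)$. By Eq. (3),

$$\mathrm{TV}(P_{ab|a},P')\lesssim\eta^2\tau\sqrt s.\tag{8}$$

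**Passing through the bottleneck.** It remains to compare $P'$ with $P_{aa|a}$. Let $J$ be the set of doubled words, so that $\mathbb E|J|=3\pi N\lesssim s$. Condition on $J$, the records outside $J$, and the learner's output. These have the same joint law in both experiments. They determine the training counts and the encoder matrix $W$, whose columns are $p(\cdot|x)$.

In both experiments, each word of $J$ is now independently smooth with probability $2/3$. Give each smooth word color 1 or 2 at random, and give the other words of $J$ color 3. Lemma 1 partitions $J$ into the smooth words $R$ and sets $B,F$, with

$$W_F=W_RG,\qquad\mathbb E|B|\lesssim\min\{L,s\}.$$

Condition also on the coloring. The weights in $J$ remain independent. Write $u_x=4(sa_x-\tau)$. On $R$, this variable has law $\gamma_5$. A word in $B\cup F$ is rough, light or medium with probabilities $w_{\rm ro}-\theta$, $w_{\rm li}+\theta$ and $w_{\rm me}$. Here $\theta=0$ under $P_{aa|a}$ and $\theta=\Delta$ under $P'$, and

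$$w_{\rm ro}=\frac{\kappa\tau}\pi\ge\frac12,\qquad w_{\rm me}=\frac{r\,g(s/r)}{4N\pi}\gtrsim\frac sr.$$

The vector of cluster counts is a sum of three independent parts.

The words outside $J$ contribute a part with the same law in both experiments.

Given their weights, the words of $R\cup F$ contribute independent Poisson counts with mean vector $k(W_Ra_R+W_Fa_F)$. This vector is a fixed function of $u_R+Gu_F$. Light words have $u_x=0$, so Lemma 2 applies. The two laws of this part are within $C\Delta\sqrt{|J|}$.

The contribution of $B$ is generated from the counts $Z_x$, $x\in B$. Reveal these counts, together with whether each word is rough. The count of a light word has law $\mathrm{Poi}(k/N)$. This is pointwise at most $e$ times the law $\mathrm{Poi}(k/r)$ of a medium word, since either $r=N$, or $k/r=1\ge k/N$. So the $\chi^2$ divergence per word is at most

$$\Delta^2\left(\frac1{w_{\rm ro}}+\frac e{w_{\rm me}}\right)\lesssim\frac{\Delta^2r}s.$$

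Apply Eq. (3), add the parts, and average over the conditioning. This gives

$$\mathrm{TV}(P',P_{aa|a})\lesssim\eta^2\tau\left(\sqrt s+\sqrt{\min\{L,s\}\,r/s}\right).\tag{9}$$

By Eq. (5), the right sides of Eq. (8) and Eq. (9) sum to at least a constant. Squaring proves Eq. (7).

**The remaining ranges.** We need two inequalities that do not involve the bottleneck:

$$s^2N\gtrsim Q,\tag{10}$$

$$s\ge k\quad\Longrightarrow\quad sk\min\{s,N\}\gtrsim Q.\tag{11}$$

They belong to the uncompressed theory (Gerber and Polyanskiy, 2024), and we prove them to keep the argument self-contained. Both are immediate if $\eta^2\tau>1$, since $k\ge\epsilon^{-2}$. So assume $\eta^2\tau\le1$.

Use the following prior. A word is light with probability $1/2$, and has $a_x=b_x=1/N$ with probability $1/4$. If $\tau\le1$, it is a *background* word, with $a_x=b_x=1/s$, with probability $\tau/4$. Otherwise its weight is zero.

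The record laws satisfy $\chi^2(\mu_1\|\mu_0)=\frac12(\cosh(\eta^2\tau)-1)\le\eta^4\tau^2$. With Eq. (3) and Eq. (5), this gives Eq. (10).

For Eq. (11), compare $P_{ab|b}$ with $P_{ab|a}$, revealing only the counts $(U_x,V_x,Z_x)$ of every word. Let $\tau'=k/N\le\tau$ and $P=\mathrm{Poi}(\tau)^{\otimes2}\otimes\mathrm{Poi}(\tau')$. The two laws of a word's counts are both at least $P/4$. Their difference is $\frac12DP$, where $D=\Lambda_{\tau+\tau'}(V+Z)-\Lambda_\tau(V)$. Since $\mathbb E_P[D\mid V]=0$, their $\chi^2$ divergence is at most

$$\mathbb E_PD^2=\cosh(\eta^2(\tau+\tau'))-\cosh(\eta^2\tau)\lesssim\eta^4\tau\tau'.$$

With Eq. (3) and Eq. (5), this proves Eq. (11) when $\tau\ge1$.

Now let $\tau<1$. On the set $U+V+Z\ge2$, the background words make both laws at least $cP/\tau$. This set therefore contributes $O(\eta^4\tau^2\tau')$ to the divergence. On its complement, $(V,Z)$ is $(0,0)$, $(1,0)$ or $(0,1)$. We have $\Lambda_\tau(0)=\cosh\eta\tau$ and $\Lambda_\tau(1)=\cosh\eta\tau-\eta\sinh\eta\tau$. So in these three cases $|D|$ is $O(\eta^2\tau\tau')$, $O(\eta^2\tau')$ and $O(\eta^2\tau)$, and their probabilities under $P$ are at most $1$, $\tau$ and $\tau'$. The total divergence is $O(\eta^4\tau^2\tau')$, which again gives Eq. (11).

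**Conclusion.** Take $s=5m$. We claim that $s^2r\gtrsim Q$. If $s\le c_1r$, this follows from Eq. (7). If $r=N$, it is Eq. (10). Otherwise $r=k<s/c_1$, and we apply Eq. (11) with $s/c_1$ in place of $s$.

Also $skN\gtrsim Q$, by Eq. (11) if $s\ge k$ and by Eq. (10) otherwise. Since $r\asymp\bar n$, these two inequalities give $m\gtrsim m_0$.

Finally, if $s\le c_1r$, then Eq. (7) gives $m\gtrsim m_1$. If $s>c_1r$, then $s^3\gtrsim s^2r\gtrsim Q$, and again $m\gtrsim m_1$. $\square$

### 6.2 Proof of Thm. 2

Assume $m\ge C(m_0+m_1)$. We use two learners, each of which takes batches of Poisson size from the available words. The probability of running out of words, or of clusters, is negligible for large $C$. We may therefore analyze independent Poisson counts.

**Two clusters.** This learner follows Gerber, Han and Polyanskiy (2023), and uses the following estimate.

**Lemma 3.** *If $U\sim\mathrm{Poi}(a)$ and $V\sim\mathrm{Poi}(b)$ are independent and $a\ge b$, then*

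$$\mathbb E\operatorname{sign}(U-V)\gtrsim\min\left\{1,\frac{a-b}{\sqrt{1+b}}\right\}.$$

*Proof.* The expectation vanishes at $a=b$. Its derivative in $a$ is at least

$$\Pr(U=V)=e^{-(\sqrt a-\sqrt b)^2}\sum_j\Pr\big(\mathrm{Poi}(\sqrt{ab})=j\big)^2.$$

For $a\le b+\sqrt{1+b}\le(1+\sqrt b)^2$, the first factor is at least $1/e$. By Chebyshev's inequality, $\mathrm{Poi}(\sqrt{ab})$ puts mass at least $3/4$ on $O(\sqrt{1+b})$ integers. By Cauchy–Schwarz, the sum is $\gtrsim1/\sqrt{1+b}$. Integrating in $a$ gives the claim. $\square$

Let $s=m/4$. From the first half of each training sample, obtain counts $U_x\sim\mathrm{Poi}(sp_1(x))$ and $V_x\sim\mathrm{Poi}(sp_2(x))$. Encode $x$ by $T\in\{-1,1\}$ with mean $f(x)=\operatorname{sign}(U_x-V_x)$. The class means of $T$ differ by $\Gamma=\sum_xf(x)(p_1(x)-p_2(x))$.

Write $d_x=|p_1(x)-p_2(x)|$ and $e_x=p_1(x)+p_2(x)$. By Lemma 3,

$$\mathbb E\Gamma\gtrsim\sum_xd_x\min\left\{1,\frac{sd_x}{\sqrt{1+se_x}}\right\}.$$

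Split the words according to which term attains the minimum. One of the two sets has $\sum d_x\ge\epsilon/2$. For the second set, use Cauchy–Schwarz together with $\sum_x\sqrt{1+se_x}\le\sqrt{N(N+2s)}$. In either case,

$$\mathbb E\Gamma\gtrsim\sigma:=\min\left\{\epsilon,\ \frac{s\epsilon^2}N,\ \epsilon^2\sqrt{\frac sN}\right\}.$$

By Chebyshev's inequality, $f(x)$ differs from the sign of $p_1(x)-p_2(x)$ with probability at most $e_x/(sd_x^2)$. Hence $\operatorname{Var}\Gamma\le\sum_x4e_x/s=8/s$.

Estimate the class means of $T$ from the unused training words. Assign a document to the class whose estimate is closest to its own average of $T$. By Chebyshev's inequality, the error probability is $O\big(1/(\sigma^2\min\{m,n\})\big)$.

Our assumptions make $n\epsilon^2$, $m\epsilon^2$, $m^2n/Q$, $mn\epsilon^4/N$ and $m^2\epsilon^4/N$ large. So this learner succeeds whenever, in addition, $m^3\ge C_1Q$ for a universal constant $C_1$.

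**Selected words.** Suppose instead that $m^3<C_1Q$, and take $C$ much larger than $C_1$. Then $m\ge Cm_1$ forces $mL\bar n\ge CQ$. Also $m^2\bar n\ge C^2Q$, so $m\le\bar n\le N$, and consequently $L\ge C$. Put

$$\ell=\min\{L,m\}/4,\qquad s=m/4,\qquad k=\bar n/2.$$

Then $\ell\le s\le k\le N$ and $\ell sk\ge CQ/32$.

From each class $y$, obtain independent counts $U^y_x\sim\mathrm{Poi}(\ell p_y(x))$ and $V^y_x\sim\mathrm{Poi}(sp_y(x))$. Give every word with $U_x^1+U_x^2>0$ its own cluster, and merge all other words. With high probability this uses at most $L$ clusters.

Let $p$ be the distribution of the document, and let $Z_x\sim\mathrm{Poi}(kp(x))$ be the word counts in a batch taken from it. Choose the class with the smaller score

$$S_y=\sum_x\frac{U_x^y}{\ell}\left(\frac{kV_x^y}{s(1+Z_x)}-2\cdot\mathbf 1_{Z_x>0}\right).\tag{12}$$

Only selected words contribute, so the score is a function of the cluster counts. It combines collisions between a small and a large sample (Diakonikolas et al., 2019) with weights that discount frequent words (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016).

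Fix a class, write $q=p_y$, and let $\tilde p=\max\{p,q/4\}$ pointwise. Add independent Poisson variables to the $Z_x$ to raise their means to $k\tilde p(x)$. Let $\tilde S_y$ be the resulting score. Eq. (12) is nonincreasing in each $Z_x$, so $S_y\ge\tilde S_y$, with equality for the true class.

Define $\omega(z)=(1-e^{-kz})/z$, with $\omega(0)=k$. It satisfies $\omega(z)\ge1/(z+1/k)$. Suppressing the argument $x$, we have

$$\mathbb E\tilde S_y=\sum_x\omega(\tilde p)\,(q^2-2q\tilde p).$$

For the true class this equals $-\sum_x\omega(p)p^2$. For the other class, a word with $q\le4p$ adds $\omega(p)(q-p)^2$ to that value, and a word with $q>4p$ adds at least $\omega(q/4)q^2/2$. By Cauchy–Schwarz, the gap between the two means is at least

$$\frac12\sum_x\frac{(q-p)^2}{p+q+1/k}\ge\frac{\epsilon^2}{2(2+N/k)}\ge\frac{\epsilon^2k}{6N}.\tag{13}$$

To bound the variance, fix a word with $q>0$. Let $Z\sim\mathrm{Poi}(\lambda)$ with $\lambda=k\tilde p\ge kq/4$, and let $w=k/(1+Z)$. We use the bound $\mathbb E[1/((Z+1)\cdots(Z+j))]\le\lambda^{-j}$ and the Poisson Poincaré inequality $\operatorname{Var}h(Z)\le\lambda\,\mathbb E(h(Z+1)-h(Z))^2$. Together with $w\le k$, they give

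$$\mathbb Ew^2\lesssim\min\left\{\frac kq,\frac1{q^2}\right\},\qquad\operatorname{Var}w\lesssim\frac1{kq^3},\qquad\operatorname{Var}\mathbf 1_{Z>0}\le e^{-\lambda}\lesssim\frac1{kq}.$$

The bracket $A_x$ in the score $\tilde S_y$ therefore satisfies

$$\mathbb EA_x^2\le\left(q^2+\frac qs\right)\mathbb Ew^2+4\lesssim\frac ks,$$

$$\operatorname{Var}A_x\lesssim\frac qs\,\mathbb Ew^2+q^2\operatorname{Var}w+\frac1{kq}\lesssim\frac1{sq}.$$

By independence,

$$\operatorname{Var}\tilde S_y=\sum_x\left(\frac q\ell\,\mathbb EA_x^2+q^2\operatorname{Var}A_x\right)\lesssim\frac k{\ell s}.$$

With Eq. (13), Chebyshev's inequality bounds the error probability by $O(Q/(\ell sk))=O(1/C)$. $\square$

### 6.3 Proof of Thm. 3

For the lower bound, apply Thm. 1 on $N-K+2$ words. Add $K-2$ classes, each concentrated on one of the remaining words.

For the upper bound, the second learner is unchanged, except that $\ell=\min\{L,m\}/(2K)$ and we take a union bound over the classes.

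For the first learner, build the function $f_{yy'}$ for every pair of classes. With high probability, each one separates the means of its own pair by $c\sigma$. Encode using

$$f=K^{-2}\sum_{y<y'}\zeta_{yy'}f_{yy'},$$

where the $\zeta_{yy'}$ are independent and uniform on $[-1,1]$. The difference between the means of $f$ under $y$ and $y'$ is affine in $\zeta_{yy'}$, with slope at least $c\sigma/K^2$. So with probability at least $0.99$, all these differences exceed $c\sigma/(100K^4)$ in absolute value. The nearest-mean rule then succeeds once $\sigma^2\min\{m,n\}$ exceeds a constant depending on $K$. $\square$

## 7 Discussion

We determined the training size needed to classify documents through a learned bottleneck of bounded cardinality, for a fixed number of separated classes. The result supports one conclusion of Shamir, Sabato and Tishby: a compact representation can be useful long before the joint distribution can be estimated. It also gives the limit of that conclusion. For long documents, a bounded number of clusters raises the training size from $|\mathcal X|^{1/2}$ to $|\mathcal X|^{2/3}$, even when a three-valued sufficient statistic exists.

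The bounds are worst-case, and structured word distributions may be easier. Our learners do not optimize the IB functional, and we do not know whether the plug-in IB encoder attains these rates. We have also not determined the dependence on the number of classes when it grows with the vocabulary.
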